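\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{VC Dimension One Need Not Imply PAC Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pestov (2011) proved under Martin's Axiom that every class of Borel sets of finite VC dimension is PAC learnable, with no measurability assumption on the class, and asked how much of this survives in ZFC. We show that it is consistent with ZFC that a chain of Borel subsets of $[0,1]$, a class of VC dimension 1, has no PAC learner at all, even an improper and randomized one. The same holds for a class of Littlestone dimension 2, whereas classes of Littlestone dimension 1 are learnable in ZFC. We also give an explicit class, formed by the graphs of real polynomials and their complements, whose learnability under non-atomic distributions is independent of ZFC. Hence Pestov's solution to a problem of Vidyasagar is not provable in ZFC even for classes with a Borel parameterization. For Borel learners, in contrast, learnability is characterized in ZFC by a Borel version of the VC dimension.
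\end{abstract}

\section{Introduction}

The fundamental theorem of statistical learning says that a class of sets is PAC learnable if and only if its VC dimension is finite~\cite{behw}. Its usual proof shows more: every learner that returns a member of the class consistent with the sample is successful. This proof uses Fubini's theorem, and for that it is not enough that each set in the class is Borel. One needs a measurability assumption on the class as a whole, see Krapp and Wirth~\cite{kw} for a detailed account.

Is this assumption needed for the theorem, or only for its proof? Under the Continuum Hypothesis (CH), Durst and Dudley~\cite{dd} found a class of VC dimension 1 without uniform convergence, and Blumer et al.~\cite{behw} turned it into a class on which \emph{some} consistent learner fails. Recently, Campos, Fernandes, and Rodrigues~\cite{cfr} obtained such a class in ZFC. These results exhibit a bad learner, but do not rule out a good one. In fact, Pestov~\cite{pestov-footnote} proved that under Martin's Axiom (MA) \emph{every} class of Borel sets of finite VC dimension has a PAC learner. He asked to what extent his results remain true in ZFC.

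A parallel question arises for non-atomic distributions. Vidyasagar~\cite[Problem 12.8]{vid} asked for a combinatorial description of the classes that are learnable under all such distributions. Pestov~\cite{pestov-alt,pestov-tcs} answered, again under MA, that these are the classes of finite \emph{VC dimension modulo countable sets}. He left open whether the axiom can be removed, at least for classes with a measurable parameterization (image admissible Souslin classes).

In this paper, we show that neither of Pestov's theorems is provable in ZFC. His learners are proper, that is, they output members of the class. Our lower bounds hold for all learners: they may use randomness, output arbitrary Borel sets, and depend on the sample in an arbitrary way. Assuming throughout that ZFC is consistent, we obtain the following.
\begin{itemize}
\item It is consistent with ZFC that some chain of Borel subsets of $[0,1]$ is not PAC learnable (Theorem~\ref{thm_chain}). Thus, the implication from finite VC dimension to learnability is independent of ZFC, already in dimension 1. The chain has cardinality $\aleph_2$, which is the least possible.
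\item It is consistent with ZFC that a class of finite and cofinite sets can be learned online with 2 mistakes, but is not PAC learnable (Theorem~\ref{thm_two}). With 1 mistake this cannot happen (Proposition~\ref{prop_one}).
\item It is independent of ZFC whether the graphs of real polynomials, together with their complements, are PAC learnable under non-atomic distributions (Theorem~\ref{thm_poly}). This class has a Borel parameterization, and its VC dimension modulo countable sets is at most 3.
\item If the learner has to be Borel, a characterization is available in ZFC. A class has such a learner if and only if a Borel function witnesses that its VC dimension is finite (Theorem~\ref{thm_borel}).
\end{itemize}

The three lower bounds have a common reason. Suppose that the examples of one label come from the Lebesgue measure, and the examples of the other label come from a null set that looks random on samples of the given size. To have small error, a learner must tell which label is which. Under CH it can do so with the help of a well-ordering. We show that it cannot in the presence of a Fubini theorem for non-measurable functions, of the kind studied by Friedman~\cite{friedman} and Freiling~\cite{freiling}. For the first two results, we need such a theorem to hold over families of null sets that are thin enough to form a class of small dimension.

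Independence from ZFC was first found in learning theory by Ben-David et al.~\cite{emx}, for the problem of estimating the maximum. It was later shown for bandits~\cite{hy}, for proper multiclass learning~\cite{asilis}, and for deterministic proper learning from positive examples~\cite{bmm}. Our results concern ordinary binary classification, and they depend on distributions that are not discrete.

\section{Preliminaries}

We write $I=[0,1]$. The spaces $I$, $I^k$ and $I^\N$ carry the Lebesgue measure and its powers, and the word \emph{null} refers to these measures. The domain $X$ is a standard Borel space, and in our examples it is $I$ or $\R^2$. A \emph{distribution} is a Borel probability measure. It is \emph{non-atomic} if every point has measure 0. The total variation distance between distributions is $\|\alpha-\beta\|=\sup_E|\alpha(E)-\beta(E)|$.

A \emph{class} is a non-empty family $H$ of Borel subsets of $X$. We identify sets with their indicator functions. The \emph{VC dimension} of $H$ is the supremum of the sizes of finite sets on which $H$ realizes all labelings. The \emph{Littlestone dimension} of $H$ is the supremum of the depths of complete binary trees, with inner nodes labeled by points, in which every branch is realized by a member of $H$. It equals the optimal number of mistakes in online learning of $H$~\cite{littlestone}.

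A \emph{sample} is a finite sequence of elements of $X\times\{0,1\}$. A \emph{learner} is an arbitrary function $L$ that takes a sample $S$ and a seed $r\in I$ and returns a Borel set $L(S,r)\subseteq X$. It is \emph{deterministic} if it ignores the seed, and \emph{proper} if its values belong to $H$. To run $L$ on $n\ge 1$ examples with a distribution $\mu$ and a target $C\in H$, we draw $x_1,\ldots,x_n$ from $\mu$ and $r$ uniformly from $I$, all independently, and set $S=(x_1,C(x_1))\ldots(x_n,C(x_n))$. The \emph{error} of $L$ is $\mu(L(S,r)\triangle C)$.

The error need not be a measurable function of $(S,r)$. As in~\cite{kw}, we say that an event \emph{holds with probability at least} $a$ if it contains a Borel event of probability at least $a$. Let $\cP$ be a family of distributions. A class $H$ is \emph{PAC learnable under} $\cP$ if there is a learner such that for all $\varepsilon,\delta>0$ there is $n$ for which, for all $\mu\in\cP$ and $C\in H$, the error on $n$ examples is at most $\varepsilon$ with probability at least $1-\delta$. If $\cP$ is not mentioned, it consists of all distributions. Pestov additionally requires the error to be measurable, so our lower bounds apply to his definition too.

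One cannot sensibly ask only that the event of success has large \emph{outer} measure. Indeed, by transfinite recursion one can choose distinct points $x_{C,K}\in K$, one for each pair of Borel sets $(C,K)$ with $K$ uncountable. Consider the learner that answers $C$ on seeing $x_{C,K}$. From a single example, it would identify every Borel set with outer probability 1 under every non-atomic distribution.

We call $H$ \emph{hard under} $\cP$ if there is no learner, no $n$, and no $\delta<1/2$ such that, for all $\mu\in\cP$ and $C\in H$, the error on $n$ examples is less than $1/4$ with probability at least $1-\delta$. A hard class is not PAC learnable.

For countable classes no measurability problems arise.

\begin{prop}[\cite{behw}]
\label{prop_countable}
For all $d$ and $\varepsilon,\delta>0$, the following holds for all sufficiently large $n$. For every countable class of VC dimension at most $d$, every target in this class, and every distribution, with probability at least $1-\delta$ all members of the class that are consistent with $n$ examples have error at most $\varepsilon$.
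\end{prop}

The next proposition is due to Pestov. We recall its proof, since it supplies one half of each of our independence results.

\begin{prop}[\cite{pestov-alt,pestov-footnote}]
\label{prop_small}
Let $H$ be a class of cardinality at most $\aleph_1$.
\begin{enumerate}[(a)]
\item If $H$ has finite VC dimension, then it is PAC learnable.
\item If, for some $d$, every countable subclass of $H$ has VC dimension at most $d$ outside some countable subset of $X$, then $H$ is PAC learnable under non-atomic distributions.
\end{enumerate}
In both cases the learner is deterministic and proper.
\end{prop}
\begin{proof}
Well-order $H$ in type at most $\omega_1$, and return the first member that is consistent with the sample (or any member, if there is none). With target $C$, the output lies in the countable class formed by $C$ and its predecessors. Apply Proposition~\ref{prop_countable} to this class. In case (b), first delete the exceptional countable set, which has measure 0. The resulting sample size does not depend on $C$.
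\end{proof}

Under CH there are at most $\aleph_1$ Borel sets, so the assumption on the cardinality holds for every class.

\section{Freiling pairs}

Let $U,V\subseteq I^\N$. We call $(U,V)$ a \emph{Freiling pair} if, for any assignment of null sets $N_u\subseteq I^\N$ to all $u\in U$ and of null sets $N'_v\subseteq I^\N$ to all $v\in V$, there are $u\in U$ and $v\in V$ such that
\[
v\notin N_u\qquad\text{and}\qquad u\notin N'_v.
\]
Freiling's axiom $A_{\mathrm{null}}$~\cite{freiling} states that for any assignment of null sets $N_x\subseteq I$ to all $x\in I$, there are $x,y$ with $y\notin N_x$ and $x\notin N_y$. Since $I$ and $I^\N$ are isomorphic measure spaces, this axiom says exactly that $(I^\N,I^\N)$ is a Freiling pair.

Fix a partition of $\N$ into finite sets that has infinitely many parts of each size $k\ge1$. The \emph{$k$-blocks} of a sequence $w\in I^\N$ are its restrictions to the parts of size $k$, viewed as elements of $I^k$. The $k$-blocks of a random sequence are independent and uniformly distributed in $I^k$. For $W\subseteq I^\N$, we denote by $W[k]$ the set of all $k$-blocks of all sequences in $W$.

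Freiling~\cite{freiling} related his axiom to the equality of iterated integrals of non-measurable functions. The following lemma is a version of this connection for pairs.

\begin{lem}
\label{lem_fubini}
Let $(U,V)$ be a Freiling pair, $k\ge1$, and $a>1/2$. Suppose that for all $p\in U[k]$ and $q\in V[k]$ we are given Borel functions $f_p,g_q\colon I^k\to[0,1]$, each with integral at least $a$. Then there are $p\in U[k]$ and $q\in V[k]$ with $f_p(q)+g_q(p)>1$.
\end{lem}
\begin{proof}
Denote the $k$-blocks of a sequence $w$ by $w^1,w^2,\ldots$. For $u\in U$ and $\theta\in I^k$, put
\[
F_u(\theta)=\limsup_{m\to\infty}\frac1m\sum_{i=1}^m f_{u^i}(\theta).
\]
By the reverse Fatou lemma, the integral of $F_u$ is at least $a$. Hence $F_u\ge a$ on a set of positive measure, and so the set
\[
N_u=\{w\in I^\N\mid F_u(w^j)<a\text{ for all }j\}
\]
is null. For $v\in V$, let $N'_v$ be the set of $w\in I^\N$ such that, for some $j$, the averages $\frac1m\sum_{i=1}^m g_{v^j}(w^i)$ do not converge to the integral of $g_{v^j}$. By the strong law of large numbers, $N'_v$ is null as well.

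Take $u\in U$ and $v\in V$ with $v\notin N_u$ and $u\notin N'_v$. The first condition gives a block $q=v^j$ with $F_u(q)\ge a$. By the second condition, the averages of $g_q(u^i)$ converge to a number that is at least $a$. Therefore
\[
\limsup_{m\to\infty}\frac1m\sum_{i=1}^m\bigl(f_{u^i}(q)+g_q(u^i)\bigr)\ge 2a>1,
\]
and $p=u^i$ is as required for some $i$.
\end{proof}

We now turn this lemma into a lower bound for learning. A family of distributions $(\nu_\theta)_{\theta\in I^k}$ on $X$ is \emph{Borel} if $\theta\mapsto\nu_\theta(E)$ is a Borel function for every Borel set $E$. Such a family \emph{$(n,\gamma)$-imitates} a distribution $\lambda$ if
\[
\Bigl\|\int_{I^k}\nu_\theta^{\,n}\,d\theta-\lambda^n\Bigr\|\le\gamma.
\]
That is, $n$ independent points from a randomly chosen member of the family look like $n$ independent points from $\lambda$. By passing to marginals, the same bound holds for any smaller number of points.

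\begin{prop}
\label{prop_hard}
Let $(U,V)$ be a Freiling pair, $H$ a class, and $\cP$ a family of distributions. Assume that for all $n\ge 1$ and $\gamma>0$ there are $k\ge1$, a distribution $\lambda$, and a Borel family $(\nu_\theta)_{\theta\in I^k}$ such that:
\begin{enumerate}[(i)]
\item the family $(n,\gamma)$-imitates $\lambda$, and $(\lambda+\nu_\theta)/2\in\cP$ for all $\theta$;
\item for every $p\in U[k]$ there is $C_p\in H$ with $\nu_p(C_p)=1$ and $\lambda(C_p)=0$;
\item for every $q\in V[k]$ there is $D_q\in H$ with $\nu_q(D_q)=0$ and $\lambda(D_q)=1$.
\end{enumerate}
Then $H$ is hard under $\cP$.
\end{prop}
\begin{proof}
Suppose that $L$, $n$, and $\delta<1/2$ show that $H$ is not hard. Choose $\gamma>0$ so that $a=1-\delta-\gamma>1/2$, and take $k$, $\lambda$, and $(\nu_\theta)$ for these $n$ and $\gamma$.

For distributions $\alpha,\beta$ on $X$, let $P(\alpha,\beta)$ be the distribution of the following pair $(S,r)$. The seed $r$ is uniform and independent of $S$. The $n$ examples of $S$ are independent. In each of them the label is a fair coin, and the point is drawn from $\alpha$ if the label is 1 and from $\beta$ if the label is 0. We claim that for every $\alpha$,
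\begin{equation}
\label{eq_mix}
\Bigl\|\int P(\alpha,\nu_\theta)\,d\theta-P(\alpha,\lambda)\Bigr\|\le\gamma,
\qquad
\Bigl\|\int P(\nu_\theta,\alpha)\,d\theta-P(\lambda,\alpha)\Bigr\|\le\gamma.
\end{equation}
Indeed, the labels are uniform and independent of $\theta$, so we may condition on them. Suppose that $j$ labels are 0. In both distributions of the first inequality, the seed and the positive points have the same law, and they are independent of the negative points. The negative points have law $\int\nu_\theta^{\,j}\,d\theta$ in one distribution and $\lambda^j$ in the other, and these laws are within $\gamma$ by (i). The second inequality is symmetric.

Let $p\in U[k]$, and run $L$ with the distribution $(\lambda+\nu_p)/2$ and the target $C_p$. By (ii), the pair $(S,r)$ has law $P(\nu_p,\lambda)$, and the error of any set $h$ is at least $\lambda(h)/2$. Hence there is a Borel set $E_p$ such that
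\[
P(\nu_p,\lambda)(E_p)\ge1-\delta\qquad\text{and}\qquad \lambda(L(S,r))<1/2\ \text{ for all }(S,r)\in E_p.
\]
Next, let $q\in V[k]$, and run $L$ with the distribution $(\lambda+\nu_q)/2$ and the target $D_q$. By (iii), the pair $(S,r)$ has law $P(\lambda,\nu_q)$, and the error of any set $h$ is at least $(1-\lambda(h))/2$. Hence there is a Borel set $E'_q$ such that
\[
P(\lambda,\nu_q)(E'_q)\ge1-\delta\qquad\text{and}\qquad \lambda(L(S,r))>1/2\ \text{ for all }(S,r)\in E'_q.
\]
In particular, every $E_p$ is disjoint from every $E'_q$.

Now consider the functions
\[
f_p(\theta)=P(\nu_p,\nu_\theta)(E_p),\qquad g_q(\theta)=P(\nu_\theta,\nu_q)(E'_q).
\]
They are Borel in $\theta$, because the family $(\nu_\theta)$ is Borel. We need nothing about their dependence on $p$ and $q$. By~\eqref{eq_mix}, their integrals are at least $a$. However, for all $p\in U[k]$ and $q\in V[k]$, disjointness gives
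\[
f_p(q)+g_q(p)=P(\nu_p,\nu_q)(E_p\cup E'_q)\le1.
\]
This contradicts Lemma~\ref{lem_fubini}.
\end{proof}

To get classes of small dimension, we need a Freiling pair with additional structure. By a \emph{chain} we mean a family of sets that is linearly ordered by inclusion.

\begin{prop}
\label{prop_model}
It is consistent with ZFC that there are disjoint sets $U,V\subseteq I^\N$, of cardinalities $\aleph_1$ and $\aleph_2$ respectively, and a chain $\cB$ of $\aleph_2$ Borel null subsets of $I$, such that:
\begin{enumerate}[(a)]
\item $(U,V)$ is a Freiling pair;
\item no sequence in $U\cup V$ has a repeated term, and no two of these sequences have a common term;
\item for every $v\in V$, some member of $\cB$ contains all terms of $v$;
\item no member of $\cB$ contains a term of a sequence from $U$.
\end{enumerate}
\end{prop}
\begin{proof}
We start with a model $M$ of $\mathrm{MA}+2^{\aleph_0}=\aleph_2$. In $M$, a union of $\aleph_1$ null sets is null~\cite{ms}. We build $V$ and $\cB$ in $M$, and then add $U$ by forcing.

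In $M$, list all Borel null subsets of $I^\N$ as $(Y_\beta)_{\beta<\omega_2}$. We choose sequences $v_\beta$ and Borel null sets $B_\beta\subseteq I$ by recursion on $\beta<\omega_2$. At step $\beta$, take a Borel null set $B'_\beta$ that contains all previously chosen sets $B_\xi$, $\xi<\beta$. Take a sequence $v_\beta\notin Y_\beta$ whose terms are distinct and lie outside $B'_\beta$. Almost every sequence will do. Let $B_\beta$ consist of $B'_\beta$ and the terms of $v_\beta$. Put $V=\{v_\beta\mid\beta<\omega_2\}$ and $\cB=\{B_\beta\mid\beta<\omega_2\}$. Then $\cB$ is a chain, (c) holds, and (b) holds within $V$. Moreover, $V$ is not null in $M$.

Now force with the measure algebra of the product space $\Omega=(I^\N)^{\omega_1}$. Let $G=(u_\alpha)_{\alpha<\omega_1}$ be the generic point, and put $U=\{u_\alpha\mid\alpha<\omega_1\}$. Call a subset of $\Omega$ or of $\Omega\times I^\N$ \emph{coded} if it is a Borel set that depends on countably many coordinates and has a code in $M$. As usual, a Borel set of $M$ is identified with the set of $M[G]$ that has the same code. We use the following standard properties of random forcing, see~\cite{kunen} or~\cite[Chapter 3]{bj}.
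\begin{enumerate}[(F1)]
\item Inclusions between Borel sets with codes in $M$, and the measures of these sets, are the same in $M$ and in $M[G]$.
\item The point $G$ belongs to no coded null subset of $\Omega$.
\item In $M[G]$, every null subset of $I^\N$ is contained in the section $Z_G=\{w\mid (G,w)\in Z\}$ of some coded null set $Z\subseteq\Omega\times I^\N$.
\item The forcing has the countable chain condition. Hence it preserves cardinals, and every family of at most $\aleph_1$ coded null sets in $M[G]$ is contained in such a family that belongs to $M$.
\end{enumerate}

By (F1), $\cB$ is still a chain of null sets satisfying (c). By (F2), all terms of all sequences $u_\alpha$ are distinct and avoid every $B_\beta$. This gives (d), and together with (c) it gives (b) and the disjointness of $U$ and $V$. The cardinalities are as stated by (F4). To prove (a), we make two observations in $M[G]$.

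First, $U$ is not null. Indeed, let $Z\subseteq\Omega\times I^\N$ be a coded null set, and let $\alpha<\omega_1$ be a coordinate on which it does not depend. Then $\{z\in\Omega\mid (z,z_\alpha)\in Z\}$ is a coded null set. By (F2) we have $u_\alpha\notin Z_G$, and it remains to apply (F3).

Second, $V$ is not covered by $\aleph_1$ null sets. By (F3) and (F4), it suffices to consider the sets $Z_G$ for $Z\in\mathcal{Z}$, where $\mathcal{Z}\in M$ is a family of at most $\aleph_1$ coded null sets. For each $Z\in\mathcal Z$, by Fubini's theorem in $M$, the section $Z^w=\{z\in\Omega\mid(z,w)\in Z\}$ is null for all $w$ outside a null set. In $M$, the union of these exceptional sets is null and $V$ is not. So there is $v\in V$ such that $Z^v$ is null for every $Z\in\mathcal Z$. By (F2), $G\notin Z^v$, that is, $v\notin Z_G$, for every $Z\in\mathcal Z$.

Finally, let null sets $N_u$ and $N'_v$ be given. Since $|U|=\aleph_1$, the second observation gives $v\in V$ outside all the sets $N_u$. The first observation then gives $u\in U$ outside $N'_v$. Thus, $(U,V)$ is a Freiling pair.
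\end{proof}

\section{VC dimension vs.~PAC learning}
\label{sec_chain}

In this section and the next one, $X=I$ and $\lambda$ is the Lebesgue measure. For $\theta=(\theta_1,\ldots,\theta_k)\in I^k$, let $\nu_\theta$ be the distribution of $\theta_i$, where $i$ is uniform in $\{1,\ldots,k\}$. This is a Borel family, and the usual birthday argument applies to it.

\begin{lem}
\label{lem_birthday}
The family $(\nu_\theta)_{\theta\in I^k}$ $(n,n^2/k)$-imitates $\lambda$.
\end{lem}
\begin{proof}
To sample from $\int\nu_\theta^{\,n}\,d\theta$, draw $\theta$ and indices $i_1,\ldots,i_n$ independently and uniformly, and output $(\theta_{i_1},\ldots,\theta_{i_n})$. The indices are distinct with probability at least $1-n^2/k$. Conditioned on this event, the output has law $\lambda^n$.
\end{proof}

\begin{thm}
\label{thm_chain}
It is consistent with ZFC that there is a chain of $\aleph_2$ Borel subsets of $[0,1]$ which is hard. This class has VC dimension 1 and is not PAC learnable.
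\end{thm}
\begin{proof}
Take $U=\{u_\alpha\mid\alpha<\omega_1\}$, $V$, and $\cB$ from Proposition~\ref{prop_model}. Let $A_\alpha$ be the set of all terms of the sequences $u_\xi$ with $\xi\le\alpha$. As in the example of Durst and Dudley~\cite{dd}, these sets are countable and form a chain. We put
\[
H=\{A_\alpha\mid\alpha<\omega_1\}\ \cup\ \{I\setminus B\mid B\in\cB\}.
\]
By (d), every $A_\alpha$ is contained in every $I\setminus B$. Hence $H$ is a chain of Borel sets, of cardinality $\aleph_2$. A chain cannot realize both labelings $(0,1)$ and $(1,0)$ of a pair of points, so the VC dimension of $H$ is 1.

We check the assumptions of Proposition~\ref{prop_hard}. Condition (i) holds for $k\ge n^2/\gamma$ by Lemma~\ref{lem_birthday}. If $p$ is a $k$-block of $u_\alpha$, then $\nu_p(A_\alpha)=1$ and $\lambda(A_\alpha)=0$, which gives (ii). If $q$ is a $k$-block of $v\in V$, then by (c) some $B\in\cB$ contains all terms of $v$. We have $\nu_q(I\setminus B)=0$ and $\lambda(I\setminus B)=1$, which gives (iii).
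\end{proof}

Note that each distribution used against the learner is the average of the Lebesgue measure and the uniform distribution on a finite set. By Proposition~\ref{prop_small}, the cardinality $\aleph_2$ cannot be lowered.

\begin{cor}
The statement ``every class of Borel subsets of $[0,1]$ of finite VC dimension is PAC learnable'' is independent of ZFC. So is its restriction to VC dimension 1.
\end{cor}
\begin{proof}
Both statements follow from CH by Proposition~\ref{prop_small}, and both fail in the model of Theorem~\ref{thm_chain}.
\end{proof}

One might hope to restore the theorem by replacing the VC dimension with a finer combinatorial parameter. But learnability can change while the class, the domain, and all the distributions stay the same.

\begin{cor}
There are two models of ZFC with the same real numbers, Borel sets, and distributions, and a class $H$ belonging to both, such that $H$ is hard in the first model and PAC learnable in the second.
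\end{cor}
\begin{proof}
Start with the model and the class of Theorem~\ref{thm_chain}, and force with countable partial functions from $\omega_1$ to $\omega_2$. This forcing is countably closed. Hence it adds no real numbers, and therefore no Borel subsets of $I$ and no distributions on $I$. In the extension, $H$ is a chain of cardinality $\aleph_1$, so Proposition~\ref{prop_small} applies.
\end{proof}

\section{Littlestone dimension vs.~PAC learning}

An infinite chain has infinite Littlestone dimension. Online learnability is normally a much stronger property than PAC learnability, so one could expect it to be sufficient in ZFC. It is not.

\begin{thm}
\label{thm_two}
It is consistent with ZFC that there is a hard class of Littlestone dimension 2 that consists of finite and cofinite subsets of $[0,1]$.
\end{thm}
\begin{proof}
Take $U$ and $V$ from Proposition~\ref{prop_model}. A \emph{$U$-cell} is the set of entries of a block, of any size, of a sequence from $U$. We define \emph{$V$-cells} in the same way. Cells are finite, and by (b) they are pairwise disjoint. Let $H_U$ be the family of $U$-cells, let $H_V$ be the family of complements of $V$-cells, and put $H=H_U\cup H_V$.

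The class $H$ is hard by Proposition~\ref{prop_hard} and Lemma~\ref{lem_birthday}: as $C_p$ we take the cell of $p$, and as $D_q$ the complement of the cell of $q$.

Let us learn $H$ online. Until the first mistake, predict 1 on the points of $U$-cells and 0 on all other points. If the first mistake is on a point of a $U$-cell, the target is in $H_U$, because all members of $H_V$ contain this point. If it is on some other point, the target is in $H_V$, because no member of $H_U$ contains this point. From then on, predict 0 in the first case and 1 in the second. As the cells are disjoint, one more mistake identifies the target. Thus, the Littlestone dimension is at most 2. It is not smaller, by the next proposition.
\end{proof}

\begin{prop}
\label{prop_one}
In ZFC, every class of Littlestone dimension at most 1 is PAC learnable.
\end{prop}
\begin{proof}
We use a function from which the members of the class deviate on disjoint sets, as is done for computable online learners in~\cite{eld}. By Proposition~\ref{prop_small}, we may assume that the class $H$ has at least three members. For every $x$, one of the two labels is given to $x$ by at most one member of $H$. Otherwise, $x$ would be the root of a tree of depth 2 with all branches realized. Let $F(x)$ be the other label. At every point, at most one member of $H$ differs from $F$. Hence $F$ is the majority vote of any three distinct members of $H$, and so $F$ is Borel.

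The learner returns $F$ if $F$ is consistent with the sample. Otherwise, the first example on which $F$ is wrong agrees with at most one member of $H$, and the learner returns this member (or $F$, if there is none). With target $C$, the output is $C$ if the sample meets $C\triangle F$, and it is $F$ if not. Thus, the error exceeds $\varepsilon$ only if $\mu(C\triangle F)>\varepsilon$ and the sample misses $C\triangle F$. This is a Borel event of probability at most $(1-\varepsilon)^n$.
\end{proof}

\section{Independence in the non-atomic regime}

The classes above are built by transfinite recursion and forcing. They cannot have a Borel parameterization, since such classes are covered by the classical theorem. For non-atomic distributions, independence appears already for an explicit class. Let $X=\R^2$, and let $H_{\mathrm{poly}}$ consist of the graphs
\[
\Gamma_\pi=\{(t,\pi(t))\mid t\in\R\}
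\]
of all real polynomials $\pi$, and of their complements $\R^2\setminus\Gamma_\pi$. Membership in a graph is a Borel relation between the point and the list of coefficients, so this class is image admissible Souslin.

The \emph{VC dimension modulo countable sets}~\cite{pestov-alt} of a class $H$ is the supremum of the numbers $d$ for which there are uncountable sets $T_1,\ldots,T_d$ with the following property: for every $J\subseteq\{1,\ldots,d\}$, some member of $H$ contains all $T_i$ with $i\in J$ and is disjoint from all the other $T_i$.

\begin{lem}
\label{lem_three}
Every countable subclass of $H_{\mathrm{poly}}$ has VC dimension at most 3 outside some countable set. Consequently, the VC dimension of $H_{\mathrm{poly}}$ modulo countable sets is at most 3.
\end{lem}
\begin{proof}
A countable subclass involves countably many graphs, and any two of them have a finite intersection. After we delete all these intersections, the graphs are pairwise disjoint. Suppose that all labelings of four remaining points $x_1,\ldots,x_4$ are realized. Then one of the graphs cuts out $\{x_1,x_2\}$ or $\{x_3,x_4\}$ from these points, and one of the graphs cuts out $\{x_1,x_3\}$ or $\{x_2,x_4\}$. These two graphs are distinct and share one of the four points, a contradiction.

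For the second claim, suppose that 16 members of $H_{\mathrm{poly}}$ realize all patterns on uncountable sets $T_1,\ldots,T_4$. Choosing a point in each $T_i$ outside the exceptional countable set of these 16 members contradicts the first claim.
\end{proof}

\begin{thm}
\label{thm_poly}
Under CH, the class $H_{\mathrm{poly}}$ is PAC learnable under non-atomic distributions. Under $A_{\mathrm{null}}$, it is hard under non-atomic distributions. Hence its learnability under non-atomic distributions is independent of ZFC.
\end{thm}
\begin{proof}
The first claim follows from Lemma~\ref{lem_three} and Proposition~\ref{prop_small}. The axiom $A_{\mathrm{null}}$ is consistent with ZFC: it holds in the model of Proposition~\ref{prop_model}, since enlarging the sets of a Freiling pair gives a Freiling pair. It remains to prove the second claim. We apply Proposition~\ref{prop_hard} with $U=V=I^\N$.

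Fix $n$ and $\gamma$, and take $k\ge 2n^2/\gamma$. For $\theta\in\R^k$, let $\pi_\theta$ be the polynomial of degree less than $k$ such that $\pi_\theta(i)=\theta_i$ for $i=1,\ldots,k$. It depends linearly on $\theta$. For a small $\eta\in(0,1)$, to be chosen later, put
\[
T=[1,1+\eta]\cup[2,2+\eta]\cup\ldots\cup[k,k+\eta].
\]
Let $\lambda$ be the uniform distribution on $T\times I$. For $\theta\in I^k$, let $\nu_\theta$ be the distribution of the point $(t,\pi_\theta(t))$, where $t$ is uniform in $T$. This family is Borel, and all these distributions are non-atomic. The graph $\Gamma_{\pi_\theta}$ has $\nu_\theta$-measure 1 and $\lambda$-measure 0. So the graphs satisfy condition (ii), and their complements satisfy condition (iii).

We show that $(\nu_\theta)$ $(n,\gamma)$-imitates $\lambda$ when $\eta$ is small. Under both $\int\nu_\theta^{\,n}\,d\theta$ and $\lambda^n$, the first coordinates $t_1,\ldots,t_n$ of the points are independent and uniform in $T$. With probability at least $1-n^2/k\ge1-\gamma/2$, they fall into distinct intervals of $T$. Condition on such values, with $t_j\in[i_j,i_j+\eta]$. Under $\lambda^n$, the vector of second coordinates is uniform in $I^n$. Under the mixture, it is $(\pi_\theta(t_1),\ldots,\pi_\theta(t_n))$, where $\theta$ is uniform in $I^k$.

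Let $A\colon\R^k\to\R^k$ be the linear map that replaces the coordinate $\theta_{i_j}$ by $\pi_\theta(t_j)$ for each $j$, and keeps the other coordinates. As $\eta\to0$, this map tends to the identity, uniformly over the choice of $t_1,\ldots,t_n$. When $A$ is invertible, $A\theta$ is uniform in the parallelepiped $A(I^k)$. The volume of $A(I^k)\triangle I^k$ tends to 0 as $A$ tends to the identity. Hence we can fix $\eta$ so that the law of $A\theta$ is always within $\gamma/2$ of the uniform distribution on $I^k$. Projecting to the coordinates $i_1,\ldots,i_n$, we see that the law of $(\pi_\theta(t_1),\ldots,\pi_\theta(t_n))$ is within $\gamma/2$ of the uniform distribution on $I^n$. In total, the distance is at most $\gamma$, which gives (i).
\end{proof}

By Lemma~\ref{lem_three} and Theorem~\ref{thm_poly}, ZFC does not prove that finite VC dimension modulo countable sets suffices for learning under non-atomic distributions, even for image admissible Souslin classes. We do not know whether $A_{\mathrm{null}}$ alone also yields a hard class of finite VC dimension.

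\section{Equivalence for Borel learners}

The independence arises because learners are arbitrary functions. Call a deterministic learner $L$ \emph{Borel} if the set $\{(S,x)\mid x\in L(S)\}$ is Borel for every sample size. For such learners, a version of the fundamental theorem holds in ZFC for all classes.

A \emph{$d$-witness} for $H$ is a function $w\colon X^{d+1}\to\{0,1\}^{d+1}$ such that no member of $H$ labels any tuple $\overline{x}$ by $w(\overline{x})$. It exists if and only if the VC dimension of $H$ is at most $d$. The \emph{Borel VC dimension} of $H$ is the least $d$ for which $H$ has a Borel $d$-witness, and is infinite if there is no such $d$. With ``computable'' in place of ``Borel'', this is the effective VC dimension, which characterizes improper computable PAC learning over $\N$~\cite{sterkenburg,witness}. Below, the necessity argument is that of Sterkenburg~\cite{sterkenburg}. For sufficiency, we replace $H$ on each finite set by all labelings that the witness does not exclude, a device from~\cite{witness,eld}.

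We need one more fact. The \emph{one-inclusion graph} of a family of subsets of a finite set has the members of the family as vertices, and joins two of them if they differ in exactly one point. If the family has VC dimension at most $d$, this graph has an orientation in which all out-degrees are at most $d$~\cite{hlw}.

\begin{thm}
\label{thm_borel}
A class is PAC learnable by a Borel learner if and only if its Borel VC dimension is finite.
\end{thm}
\begin{proof}
Let $L$ be a Borel PAC learner for $H$. Taking $\varepsilon=\delta=1/10$, we find $n$ for which the expected error on $n$ examples is always at most $1/5$. Let $\overline{x}\in X^{2n}$ have distinct entries. For $y\in\{0,1\}^{2n}$, let $e(\overline{x},y)$ be the expected error of $L$ on $n$ examples when the distribution is uniform on the entries of $\overline{x}$ and the labels are given by $y$. At least half of the entries do not appear in the sample, so the average of $e(\overline{x},y)$ over all $y$ is at least $1/4$. Let $w(\overline{x})$ be the lexicographically first $y$ with $e(\overline{x},y)\ge1/4$. No member of $H$ realizes this labeling. If $\overline{x}$ has repeated entries, let $w(\overline{x})$ be the first $y$ that gives different labels to two equal entries. Since $L$ is Borel, so is $e$, and $w$ is a Borel $(2n-1)$-witness.

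Conversely, let $w$ be a Borel $d$-witness. For a finite $T\subseteq X$, let $H_T$ be the family of subsets of $T$ that do not label any $\overline{x}\in T^{d+1}$ by $w(\overline{x})$. It contains $C\cap T$ for every $C\in H$, and its VC dimension is at most $d$. Fix a Borel linear order on $X$, and use it to identify $T$ with $\{1,\ldots,|T|\}$. Among the orientations of the one-inclusion graph of $H_T$ with out-degrees at most $d$, choose the lexicographically first one.

Given a sample $S$ and a point $x$, let $T$ consist of $x$ and the points of $S$. At most two members of $H_T$ are consistent with $S$. If there are two, they form an edge, and we label $x$ according to its head. If there is one, we label $x$ according to it, and if there is none, we label $x$ by 0. The prediction depends only on the labels in $S$, on the order and equality relations between the points, and on the values of $w$ on tuples of these points. Hence this learner is Borel.

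Fix a target $C$ and points $x_1,\ldots,x_{n+1}$, and let $T$ be the set of these points. Suppose that the learner, trained on all examples but the $i$th, is wrong on $x_i$. Then $x_i$ occurs only once, and the edge in direction $x_i$ leaves the vertex $C\cap T$. This happens for at most $d$ indices $i$. Since the learner is Borel, Fubini's theorem applies, and by symmetry the expected error on $n$ examples is at most $d/(n+1)$. Markov's inequality finishes the proof.
\end{proof}

In particular, the classes of Theorems~\ref{thm_chain} and~\ref{thm_two} have infinite Borel VC dimension.

\end{document}
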